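\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\renewcommand{\Re}{\operatorname{Re}}

\title{The quadratic Wasserstein metric has no spurious minima for planar source matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the landscape of the quadratic Wasserstein ($W_2$) misfit for the problem of locating $N$ point sources of equal strength in a planar diffusive medium from their boundary flux. First, we prove that for exact data every local minimizer is the true configuration. This holds for every $N$, with no separation condition, in every simply connected Lipschitz domain and for every bounded measurable, uniformly elliptic diffusion coefficient. Second, we prove that in a smooth medium, and for completely arbitrary data, every local minimizer reproduces the flux through every boundary arc up to an error $C/N$. The constant does not depend on the data, and the order $1/N$ is optimal. Both statements fail for the $L^2$ misfit, already in homogeneous media.
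\end{abstract}

\section{Introduction}
\label{SEC:Intro}

An inverse problem $f(m)=g$ is commonly solved by applying a local optimization method to a misfit
\[
	\Phi(m)=\frac12\,\mathfrak D^2(f(m),g),
\]
where $\mathfrak D$ is a distance on the data space. Such a method can stop at a spurious local minimizer, that is, one that is not global. The hope of avoiding these points is a main reason for taking $\mathfrak D$ to be the quadratic Wasserstein metric $W_2$ rather than the $L^2$ metric~\cite{EF,EFY}.

Engquist, Ren and Yang~\cite{ERY} identified two effects of this choice. The metric smooths the residual, as the $\dot\cH^{-1}$ norm does, and it makes certain finite-dimensional problems convex. In particular, they showed that locating one point source in a homogeneous diffusive environment is a convex problem under $W_2$. They asked how the $W_2$ and $L^2$ landscapes differ, and whether the advantage of $W_2$ can be established in more realistic problems. In their examples the data are translates and dilates of a single profile. This structure is lost once there is a second source, a boundary, or a heterogeneous medium. With several sources convexity is lost as well, because the relabelings of the true configuration are isolated global minimizers.

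Here we describe the local minimizers for a problem that has all three features. The unknowns are the positions of $N$ equal point sources for the operator $-\nabla\cdot\gamma\nabla$ in a simply connected planar domain, and the datum is the outgoing flux. There are two main results.
\begin{itemize}
\item If the datum comes from $N$ such sources, then \emph{every local minimizer of the $W_2$ misfit is the true configuration} (Theorem~\ref{THM:Exact}). The coefficient $\gamma$ may be anisotropic and merely measurable. The sources may be arbitrarily close or coincide, and the trial sources may lie on the boundary.
\item If the medium is smooth and the datum is \emph{any} probability measure, then \emph{every local minimizer matches the flux through every arc to within $C/N$} (Theorem~\ref{THM:Arbitrary}). This covers noise of any size, as well as true sources of unknown number and unequal strengths.
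\end{itemize}

In homogeneous media, point sources can be recovered by algebraic methods~\cite{EH} or by rational approximation~\cite{BBBL}. For misfit minimization over source positions, the guarantees in~\cite{FC,TA} concern a basin around the solution. Minimizing a Wasserstein misfit over all source measures, as in~\cite{CFN}, is a convex problem, but in our setting many measures have the same flux. Global landscapes have been studied for mixture models. The likelihood of equally weighted Gaussians has spurious optima~\cite{Jin}, and an entropic transport loss avoids some of them~\cite{Mena}. Univariate mixtures with free weights are analyzed in~\cite{EM} by counting sign changes. The $W_2$ distance from a point cloud to a density has critical points of high energy in dimension two and higher~\cite{MSS}. We know of no published result that excludes all spurious minimizers of a $W_2$ misfit for an inverse problem with many sources in a heterogeneous medium.

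Several of our tools are classical. Quasiconformal maps were used to study level sets of solutions of planar elliptic equations by Alessandrini and Magnanini~\cite{AM}. Improving an approximation by prescribing the sign changes of the correction is the basic device in the theory of varisolvent families~\cite{Braess,Rice}. The proof of the second result follows the idea of the Chebyshev--Markov--Stieltjes inequalities, and it uses a comparison of weights in the manner of Korous; see~\cite{Szego} for both.

Section~\ref{SEC:Setup} describes the model and writes the misfit in terms of cumulative fluxes. We treat exact data in Section~\ref{SEC:Exact} and arbitrary data in Section~\ref{SEC:Arbitrary}. Section~\ref{SEC:L2} shows that neither result holds for the $L^2$ metric, and Section~\ref{SEC:Concl} discusses what remains open.

\section{Background and problem setup}
\label{SEC:Setup}

Let $\Omega\subset\bbR^2\simeq\bbC$ be a bounded, simply connected Lipschitz domain, scaled to have perimeter one. We identify $\partial\Omega$ with $\bbR/\bbZ$ through the counterclockwise arclength $s$. The words ``before'' and ``after'' refer to this orientation. Let $\gamma$ be a measurable field of symmetric matrices with $\Lambda^{-1}I\le\gamma\le\Lambda I$. A unit source at $x\in\Omega$ generates the Green function $u_x$,
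\[
	-\nabla\cdot\gamma\nabla u_x=\delta_x\ \ \mbox{in}\ \Omega,\qquad u_x=0\ \ \mbox{on}\ \partial\Omega .
\]
This function is nonnegative. Away from $x$ it has finite energy and is continuous up to the boundary~\cite{KN,LSW}. Its outgoing flux $\omega_x=-\mathbf n\cdot\gamma\nabla u_x$ is a probability measure on $\partial\Omega$, the elliptic measure. It is characterized by
\begin{equation}\label{EQ:Flux}
	\int_{\partial\Omega}\varphi\,d\omega_x=\varphi(x)-\int_\Omega\gamma\nabla u_x\cdot\nabla\varphi=w_\varphi(x)
\end{equation}
for Lipschitz $\varphi$ on $\Ob$, where $w_\varphi$ solves $\nabla\cdot\gamma\nabla w=0$ with $w=\varphi$ on $\partial\Omega$. For $x\in\partial\Omega$ we set $\omega_x=\delta_x$. Then $x\mapsto\omega_x$ is weakly continuous on $\Ob$.

For a configuration $\bx=(x_1,\dots,x_N)\in\Ob^N$ and a probability measure $g$ on $\partial\Omega$, the forward map and the misfit are
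\begin{equation}\label{EQ:Misfit}
	f(\bx):=\frac1N\sum_{i=1}^N\omega_{x_i},\qquad \Phi(\bx):=\frac12W_2^2(f(\bx),g).
\end{equation}
The ground distance in $W_2$ is the distance along $\partial\Omega$. Local minimizers are taken in the compact set $\Ob^N$, and they need not be strict. We call two configurations different if they are not permutations of each other.

\paragraph{Cumulative fluxes.} A \emph{cumulative flux} of $\bx$ is a nondecreasing, right-continuous function $F:\bbR\to\bbR$ whose derivative is the periodic measure $\sum_i\omega_{x_i}$. It is determined up to an additive constant, and $F(s+1)=F(s)+N$. In the same way we fix one function $G$ with $dG=Ng$, and we put $G^{-1}(t):=\inf\{s:G(s)\ge t\}$. The solution of the transport problem on a circle~\cite{DSS} gives
\begin{equation}\label{EQ:Circle}
	N\Phi(\bx)=\min_F J(F),\qquad J(F):=\frac12\int_0^N|F^{-1}(t)-G^{-1}(t)|^2dt,
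\end{equation}
where the minimum is over the cumulative fluxes of $\bx$. A minimizing $F$ is called \emph{optimal}.

The number $J(F)$ is the integral of $|G^{-1}(t)-s|$ over one period of the region between the graphs of $F$ and $G$. By Fubini's theorem,
\begin{equation}\label{EQ:J}
	J(F)=\int_0^1 j(s,F(s))\,ds,\qquad j(s,a):=\int_{G(s)}^a\big(G^{-1}(t)-s\big)\,dt .
\end{equation}
The function $j$ is continuous, and it is convex in $a$. It is strictly decreasing for $a\le G(s-)$ and strictly increasing for $a\ge G(s)$. We write
\[
	T:=G^{-1}\circ F,\qquad \psi(s):=T(s)-s .
\]
The map $T$ is nondecreasing, and the displacement $\psi$ is periodic.

Suppose that $\bx$ is a local minimizer and $F$ is optimal. By~\eqref{EQ:Circle},
\begin{equation}\label{EQ:Local}
	J(H)\ge J(F)\quad\mbox{for every cumulative flux $H$ of every configuration near $\bx$.}
\end{equation}
Let $p\in\partial\Omega$ be a source of $\bx$. Sliding it to $p+\eta$ lowers $F$ by one on $[p,p+\eta)$. Sliding it to $p-\eta$ raises $F$ by one on $[p-\eta,p)$. Letting $\eta\to0$ in~\eqref{EQ:Local}, we obtain
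\begin{equation}\label{EQ:Slide}
	j(p,F(p)-1)\ge j(p,F(p)),\qquad j(p,F(p-)+1)\ge j(p,F(p-)).
\end{equation}

\begin{remark}
A bounded absorption coefficient $\sigma\ge0$ can be included. Let $h>0$ solve $-\nabla\cdot\gamma\nabla h+\sigma h=0$ with $h=1$ on $\partial\Omega$. A function $w$ solves the same equation if and only if $\nabla\cdot h^2\gamma\nabla(w/h)=0$. Hence a source at $x$ has total flux $h(x)$, and its normalized flux is the measure $\omega_x$ for the coefficient $h^2\gamma$. Our results therefore apply in absorbing media when the signal of each source is normalized to unit mass.
\end{remark}

\section{Wasserstein matching with exact data}
\label{SEC:Exact}

Our plan is to show that the cumulative residual $F-G$ changes sign at most $2N$ times, and that the sources can be moved so that $F$ changes with the opposite sign pattern. For a rough coefficient, $\omega_x$ need not be differentiable in $x$. We therefore construct the motion by a topological argument.

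\subsection{The difference of two fluxes}

Let $\bbD$ be the unit disk, let $b_a(\zeta):=(\zeta-a)/(1-\bar a\zeta)$, and let $\omega^0_a$ be the harmonic measure of $\bbD$ at $a$. On the unit circle, $2\pi\,d\omega_a^0=d\arg b_a$. Fix a point $o\in\Omega$.

\begin{lemma}\label{LEM:Factor}
Let $\bx$ and $\bz$ be finite configurations in $\Ob$, of any sizes, with cumulative fluxes $F$ and $H$. There are a constant $\tau$ with $|\tau|=1$ and a homeomorphism $\chi:\Ob\to\overline\bbD$ with $\chi(o)=0$ such that
\begin{equation}\label{EQ:Factor}
	e^{2\pi i(F-H)}=R\circ\chi\ \ \mbox{on}\ \partial\Omega,\qquad
	R:=\tau\prod_{x_i\in\Omega}b_{\chi(x_i)}\Big/\prod_{z_i\in\Omega}b_{\chi(z_i)} .
\end{equation}
The map $\chi$ depends on $\bx$ and $\bz$, but it is $K$-quasiconformal with $K$ depending only on $\Lambda$.
\end{lemma}
\begin{proof}
Boundary sources contribute integer steps to $F-H$, and common sources cancel. We may therefore discard both. Put $u:=\sum_iu_{x_i}-\sum_iu_{z_i}$.

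At a point where $\nabla u\ne0$, write $\gamma$ in an orthonormal frame whose first vector is parallel to $\nabla u$, and replace the entry $\gamma_{22}$ by $(1+\gamma_{12}^2)/\gamma_{11}$. Where $\nabla u=0$, replace $\gamma$ by $I$. The resulting field $\tilde\gamma$ satisfies
\[
	\tilde\gamma\nabla u=\gamma\nabla u,\qquad \det\tilde\gamma=1,
\]
and its ellipticity constant depends only on $\Lambda$. The measurable Riemann mapping theorem~\cite{AIM} gives a $K$-quasiconformal map $\chi:\Omega\to\bbD$, with $\chi(o)=0$, that carries the Dirichlet form of $\tilde\gamma$ to that of the Laplacian. Since $\Omega$ is a Jordan domain, $\chi$ extends to a homeomorphism of the closures. With $U:=u\circ\chi^{-1}$ we have
\begin{equation}\label{EQ:Invariance}
	\int_\Omega\gamma\nabla u\cdot\nabla\varphi=\int_\bbD\nabla U\cdot\nabla(\varphi\circ\chi^{-1})
\end{equation}
for all $\varphi$ of finite energy that are constant near each source.

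Thus $U$ is harmonic away from the images of the sources, and it vanishes on $\partial\bbD$. Near each of these images it is bounded on one side, so its singularity is logarithmic by B\^ocher's theorem. A cutoff function in~\eqref{EQ:Invariance} shows that the strength of the singularity equals that of the source. Hence $U$ is the corresponding combination of Green functions of the disk.

Finally, take $\varphi$ Lipschitz and zero near the sources. Then~\eqref{EQ:Flux} and~\eqref{EQ:Invariance} show that $\chi$ pushes $d(F-H)$ forward to $\sum_i\omega^0_{\chi(x_i)}-\sum_i\omega^0_{\chi(z_i)}$. Integration gives~\eqref{EQ:Factor}.
\end{proof}

\begin{lemma}\label{LEM:Zeros}
The following statements hold.
\begin{enumerate}
\item[(i)] For $x\in\Omega$, the measure $\omega_x$ has full support and no atoms. Different configurations have different fluxes.
\item[(ii)] Suppose that the interior parts of $\bx$ and $\bz$ are different and contain $k$ and $l$ sources. Then $F-H$ has at most $k+l$ zeros in $[0,1)$. If there are no boundary sources and exactly $k+l$ zeros, then $F-H$ changes sign at each of them.
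\item[(iii)] Fix $\bx\in\Ob^n$, a compact set $E\subset\partial\Omega$ containing no source of $\bx$, and an arc $I\subset E$ of positive length. There is a constant $C$ such that
\[
	\sup_E|H-F|\le C\int_I|H-F|\,ds
\]
whenever $\bz\in\Ob^n$ is close enough to $\bx$ and $\sup_E|H-F|\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim in (i) follows from the push-forward identity in the previous proof, with $\bz$ empty. The atoms of a flux therefore determine the boundary sources. If two fluxes agree, then $R$ is constant, so the interior sources agree too.

In (ii), $R$ is a nonconstant rational function of degree at most $k+l$. The equation $R=1$ has at most $k+l$ roots, counted with multiplicity. At a simple root on the circle, $\arg R$ has nonzero derivative.

In (iii), $|H-F|$ is comparable to $|R\circ\chi-1|$ on $E$. On the unit circle, $|R(\zeta)-1|=|P(\zeta)|/\prod_a|\zeta-a|$, where $P$ is a polynomial of degree at most $2n$ and $a$ runs over the images of the interior sources. By Mori's theorem~\cite{Ahlfors}, the $K$-quasiconformal self-maps of $\bbD$ that fix the origin are uniformly H\"older continuous. Composing with a fixed Riemann map, we see that all the maps $\chi$ and $\chi^{-1}$ are equicontinuous. Hence the denominator lies between two positive constants on $\chi(E)$, and the maps $\chi$ lie in a compact set of homeomorphisms. By compactness, $\int_I|P\circ\chi|\,ds$ has a positive lower bound over these maps and over all $P$ with $\sup_{\partial\bbD}|P|=1$. This proves (iii).
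\end{proof}

\subsection{Moving the sources with a prescribed sign pattern}

\begin{lemma}\label{LEM:Move}
Let $n\ge1$, let $\bx\in\Ob^n$ have pairwise distinct boundary sources, and let $F$ be a cumulative flux of $\bx$. Let $S\subset\partial\Omega$ consist of $2n$ points and contain the boundary sources. Let $\varsigma=\pm1$ alternate on the arcs of $\partial\Omega\setminus S$, with $\varsigma=1$ just before each boundary source. Then there are configurations $\bz^k\to\bx$, different from $\bx$, with cumulative fluxes $H_k$ such that:
\begin{enumerate}
\item[(a)] $\varsigma\,(H_k-F)\ge0$ outside $S$;
\item[(b)] for each boundary source $p$ of $\bx$, we have $H_k\le F(p-)+\frac12$ before $p$ and $H_k\ge F(p-)+\frac12$ after $p$;
\item[(c)] $H_k\to F$ uniformly on compact sets that contain no source of $\bx$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a curve through each interior configuration.} The unordered configurations of $n$ points of $\Omega$ form an open subset of $\bbC^n$, through the coefficients of $\prod_i(\zeta-z_i)$. Their cumulative fluxes thus form a manifold $\cM$ of dimension $2n+1$. Choose $s_*$ with $\varsigma(s_*)=1$, and let $\cE:\cM\to\bbR^{2n+1}$ be evaluation at the points of $S\cup\{s_*\}$ in one period. This map is continuous, and it is injective by Lemma~\ref{LEM:Zeros}(ii). By invariance of domain, it is a homeomorphism onto an open set.

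Given $\tilde F\in\cM$, there is therefore a continuous curve $H_t\in\cM$, defined on a maximal interval $0\le t<t_*$, with
\[
	H_t=\tilde F\ \ \mbox{on}\ S,\qquad H_t(s_*)=\tilde F(s_*)+t .
\]
We have $t_*<\infty$ because $H_t(s)$ is nondecreasing in $s$. For $t>0$, Lemma~\ref{LEM:Zeros}(ii) shows that $H_t-\tilde F$ vanishes only on $S$ and changes sign there. Hence
\begin{equation}\label{EQ:Sign}
	\varsigma\,(H_t-\tilde F)\ge0 .
\end{equation}
As $t\to t_*$, every limit point of the configurations has a boundary source. Otherwise the endpoint would belong to the open set $\cE(\cM)$, and the curve could be continued.

\emph{Step 2: approximation of $\bx$.} Let $p$ be a boundary source of $\bx$. The function $z\mapsto\omega_z((p-\frac12,p])$ is continuous in $\Omega$. It tends to $1$ at boundary points just before $p$ and to $0$ at boundary points just after $p$. It therefore equals $\frac12$ at interior points arbitrarily close to $p$. We replace each boundary source by such a point and keep the interior sources. This gives $F_\nu\in\cM$, with configurations tending to $\bx$, such that $F_\nu\to F$ at the continuity points of $F$ and
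\[
	F_\nu(p)\to F(p-)+\tfrac12 .
\]

Choose $\eta>0$ so that each arc $[p-\eta,p+\eta]$ meets $S$ only at $p$, and so that $F(p-)-F(p-\eta)$ and $F(p+\eta)-F(p)$ are less than $\frac12$. For large $\nu$, the function $F_\nu$ then increases by less than one on each of $[p-\eta,p]$ and $[p,p+\eta]$.

We measure the distance between configurations by the largest displacement in the best matching. Let $r>0$ be so small that every boundary source of a configuration within distance $r$ of $\bx$ lies in one of the arcs $(p-\eta,p+\eta)$. If $\bx$ is interior, this means that there are no such sources.

\emph{Step 3: the curve travels a distance $r$.} Start the curve at $\tilde F=F_\nu$ with $\nu$ large, and suppose that it stays within distance $r$ of $\bx$. By Step 1, along a sequence $t\to t_*$ the measures $dH_t$ concentrate a mass of at least one at some point $p'\in(p-\eta,p+\eta)$. On the other hand, \eqref{EQ:Sign} and monotonicity give
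\[
	F_\nu\le H_t\le F_\nu(p)\ \ \mbox{on}\ [p-\eta,p],\qquad
	F_\nu(p)\le H_t\le F_\nu\ \ \mbox{on}\ [p,p+\eta].
\]
This excludes $p'\ne p$, since $F_\nu$ increases by less than one on each half. It excludes $p'=p$, since $F_\nu$ is continuous. So the curve contains a configuration at distance exactly $r$ from $\bx$.

Let $\nu\to\infty$ along a subsequence. We obtain a configuration at distance $r$ from $\bx$ with a cumulative flux that satisfies (a) and (b). Now take $r=r_k\to0$. Then $dH_k\to dF$ weakly. Since $\varsigma$ takes both signs, (a) forces $H_k\to F$ at the continuity points of $F$. Monotonicity gives (c).
\end{proof}

\subsection{Absence of spurious local minimizers}

\begin{theorem}\label{THM:Exact}
Let $\Omega$ and $\gamma$ be as in Section~\ref{SEC:Setup}, let $N\ge1$, and let $g=f(\by)$ for some $\by\in\Omega^N$. Then every local minimizer of $\Phi$ on $\Ob^N$ is a permutation of $\by$.
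\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:Zeros}(i), $G$ is a homeomorphism of $\bbR$. Hence $j$ is strictly convex in $a$, with the continuous derivative $\partial_aj=G^{-1}(a)-s$. In particular, $\psi=\partial_aj(\cdot,F)$ has the sign of $F-G$. Suppose that $\bx$ is a local minimizer different from $\by$, and let $F$ be optimal.

Let $p\in\partial\Omega$ carry $k\ge1$ sources, and put $a:=F(p-)$. By~\eqref{EQ:Slide},
\[
	j(p,a+1)-j(p,a)\ge0\ge j(p,a+k)-j(p,a+k-1).
\]
Strict convexity forces $k=1$ and
\begin{equation}\label{EQ:Straddle}
	j(p,a+\tfrac12)<j(p,a)=j(p,a+1),\qquad a<G(p)<a+1 .
\end{equation}
Thus the boundary sources are distinct, and $F-G$ jumps from negative to positive values at each of them.

Let $m$ be the number of boundary sources. By Lemma~\ref{LEM:Zeros}(ii), $F-G$ has at most $2N-m$ zeros. It also has $m$ jumps. The set $S$ of its sign changes therefore has $2n$ points, where $m\le n\le N$. If $n=0$, then $\int_0^1\psi\,ds\ne0$, and adding a small constant to $F$ lowers $J$. So $n\ge1$.

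Let $\varsigma$ be the alternating sign pattern that agrees with the sign of $G-F$ almost everywhere. Select $n$ of the sources, including all those on the boundary, and move them as in Lemma~\ref{LEM:Move}. The other sources stay fixed and contribute a continuous nondecreasing function. The resulting cumulative fluxes of all $N$ sources, again denoted by $H_k$, therefore still satisfy (a)--(c).

Near a boundary source $p$, the value $H_k(s)$ lies between $F(s)$ and $a+\frac12$. By~\eqref{EQ:Straddle}, continuity and convexity, there are a constant $c>0$ and a small open neighborhood $V$ of the boundary sources, both independent of $k$, such that
\[
	j(s,H_k)-j(s,F)\le-c\,|H_k-F|\qquad\mbox{a.e. in }V .
\]
We take $V$ empty if $m=0$. On $E:=\partial\Omega\setminus V$, properties (a) and (c) give
\[
	j(s,H_k)-j(s,F)=-|\psi|\,|H_k-F|+o(1)\,|H_k-F|
\]
uniformly. Choose an arc $I\subset E$ on which $|\psi|\ge c'>0$. By Lemma~\ref{LEM:Zeros}(iii),
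\[
	J(H_k)-J(F)\le-c\int_V|H_k-F|\,ds-\big(c'-o(1)\big)\int_I|H_k-F|\,ds .
\]
If both integrals vanished, Lemma~\ref{LEM:Zeros}(iii) would give $H_k=F$ almost everywhere, although the configurations are different. Hence $J(H_k)<J(F)$ for large $k$, which contradicts~\eqref{EQ:Local}.
\end{proof}

\paragraph{The role of smoothing.} The proof needs only that $j$ and $\partial_aj$ are continuous and that $j(s,\cdot)$ is strictly convex with minimum at $G(s)$. It therefore also covers $W_p$ for $1<p<\infty$, and the $\dot\cH^{-1}$ norm on the boundary, for which $j=\frac12(a-G(s))^2$. What matters is that the misfit acts on the residual after one integration. In this problem the two effects described in~\cite{ERY} are thus linked: the smoothing is what removes the spurious minimizers.

\paragraph{Barriers created by noise.} Let $g=f(\by)$ and $W_2(g_\delta,g)\le\delta$. Given any initial guess $\bx$ and any $\eta>0$, consider the component containing $\bx$ of the relatively open set
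\[
	\{\bz\in\Ob^N:\ W_2(f(\bz),g)<W_2(f(\bx),g)+\eta\}.
\]
This component is path connected, and the minimum of $\Phi$ over its closure is attained inside it. By the theorem, it contains a permutation of $\by$. Hence $\bx$ is joined to the true configuration by a path along which the noisy distance $W_2(f(\cdot),g_\delta)$ never exceeds its initial value by more than $2\delta+\eta$. The bound is independent of $N$ and of the medium.

\section{Wasserstein matching with arbitrary data}
\label{SEC:Arbitrary}

We now let $g$ be any probability measure on $\partial\Omega$. Then $F-G$ can change sign arbitrarily often, and the count of Section~\ref{SEC:Exact} is not available. We use the monotonicity of the transport map $T$ instead.

In this section $\partial\Omega$ is smooth and $\gamma$ is smooth on $\Ob$. Isothermal coordinates, followed by a Riemann map, give a diffeomorphism $\Ob\to\overline\bbD$ that turns $\gamma$ into a smooth positive scalar and preserves the measures $\omega_x$. We work in these coordinates. The original arclength becomes a smooth function $s=s(\theta)$ of the polar angle, with $s'>0$. Unless stated otherwise, constants depend only on $\Omega$ and $\gamma$.

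We will use the classical bound
\begin{equation}\label{EQ:Poisson}
	\omega_x\le C\,\omega_x^0,\qquad x\in\bbD .
\end{equation}
To recall its proof, let $\zeta\in\partial\bbD$ and $r=|x-\zeta|$. Points $x',z\in\bbD$ with $|x'-x|<r/4$ and $|z-\zeta|<r/4$ are at a hyperbolic distance bounded from below. The proof of Lemma~\ref{LEM:Factor} and Mori's theorem give $u_{x'}(z)\le C$ for such points. The Green function is symmetric and vanishes on the boundary. Schauder estimates in both variables then bound the density of $\omega_x$ at $\zeta$ by $C(1-|x|)/r^2$, which is~\eqref{EQ:Poisson}.

\subsection{Optimality conditions}

For $x_1,\dots,x_n\in\bbD$ we put $q(z):=\prod_{i=1}^n(1-\bar x_iz)$.

\begin{lemma}\label{LEM:Orth}
Let $\bx$ be a local minimizer of $\Phi$ with interior sources $x_1,\dots,x_n$, where $n\ge1$, and let $F$ be optimal. Then $\int_0^1\psi\,ds=0$. Moreover, there is a weight $\rho>0$ on $\partial\bbD$ with $\|\log\rho\|_{C^{1/2}}\le C$ such that
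\begin{equation}\label{EQ:Orth}
	\int_0^{2\pi}\psi(s(\theta))\,t(\theta)\,\frac{\rho\,d\theta}{|q|^2}=0
\end{equation}
for every real trigonometric polynomial $t$ of degree at most $n$. If $\Omega$ is a disk and $\gamma$ is a scalar constant, then $\rho$ is constant.
\end{lemma}
\begin{proof}
Since $F$ is strictly increasing, $G^{-1}$ is continuous at $F(s)$ for all but countably many $s$. Dominated convergence in~\eqref{EQ:J} gives
\[
	J(H)-J(F)=\int_0^1\psi\,(H-F)\,ds+o(\|H-F\|_\infty).
\]
Taking $H-F$ constant shows that $\psi$ has mean zero. So $\psi=\varphi'$ for a periodic Lipschitz function $\varphi$. Let $w:=w_\varphi$ be the adjoint state. If the interior sources move from $x_i$ to $z_i$, integration by parts and~\eqref{EQ:Flux} give
\begin{equation}\label{EQ:Variation}
	J(H)-J(F)=-\sum_{i=1}^n\big(w(z_i)-w(x_i)\big)+o(\|H-F\|_\infty).
\end{equation}

\emph{Step 1: if $m$ sources lie at $p\in\bbD$, then $w-w(p)=O(|z-p|^{m+1})$.} The leading Taylor term of any solution of $\nabla\cdot\gamma\nabla v=0$ is a harmonic polynomial. If the claim fails, we therefore have
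\[
	w(z)-w(p)=\Re\big(c(z-p)^k\big)+O(|z-p|^{k+1}),\qquad c\ne0,\quad 1\le k\le m .
\]
Let $\zeta_1^0,\dots,\zeta_k^0$ be the roots of $c\zeta^k=|c|$. We will split $k$ of the sources into a small polygon of nearly this shape.

Consider the Taylor polynomials of degree $k-1$ at $p$ of all solutions that vanish at $p$. Choose solutions $v_1,\dots,v_L$ that give a basis of this space, adapted to the order of vanishing. Their leading terms $P_l$ are then linearly independent homogeneous harmonic polynomials, of degrees $d_l\in[1,k-1]$. Consider the equations
\[
	\eps^{-d_l}\sum_{i=1}^kv_l(p+\eps\zeta_i)=0,\qquad 1\le l\le L .
\]
They extend smoothly to $\eps=0$, where they read $\sum_iP_l(\zeta_i)=0$. These are independent linear equations for the real and imaginary parts of the power sums $\sum_i\zeta_i^d$, $1\le d<k$. They hold at $\zeta^0$, and by the Vandermonde determinant their differentials there are independent. The implicit function theorem gives solutions $\zeta(\eps)\to\zeta^0$. For $k=1$ there are no equations, and we take $\zeta(\eps)=\zeta^0$.

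Move $k$ sources from $p$ to the points $p+\eps\zeta_i(\eps)$. Every solution $v$ with $|v|\le1$ is a linear combination of $1,v_1,\dots,v_L$ up to an error $O(|z-p|^k)$, and the error is uniform by interior estimates. We apply this to $v(z)=\omega_z((0,s])$, $0\le s<1$. With $H(0)=F(0)$, it gives $\|H-F\|_\infty=O(\eps^k)$. Now~\eqref{EQ:Variation} yields $J(H)-J(F)=-k|c|\eps^k+o(\eps^k)$, contrary to~\eqref{EQ:Local}.

\emph{Step 2: the similarity principle}~\cite{Vekua}. The function $W:=\partial_zw$ satisfies $\partial_{\bar z}W=-\frac14\nabla\log\gamma\cdot\nabla w$. Hence $\partial_{\bar z}W=bW$ with $|b|\le C$. The Cauchy transform of $b$ is bounded in $C^{1/2}(\overline\bbD)$. Subtracting a holomorphic function with the same imaginary part on the circle, and using Privalov's theorem, we find $\lambda$ with
\[
	\partial_{\bar z}\lambda=b,\qquad \lambda\ \mbox{real on}\ \partial\bbD,\qquad\|\lambda\|_{C^{1/2}(\overline\bbD)}\le C .
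\]
Then $h:=2ize^{-\lambda}W$ is holomorphic. By Step 1 it is divisible by $z\prod_i(z-x_i)$.

The function $w$ is the harmonic extension of the Lipschitz function $\varphi$ plus a function in $W^{2,2}(\bbD)$, because $\Delta w\in L^2$. So $\nabla w$ is bounded in $L^2$ on the circles $|z|=r$, and $h$ belongs to the Hardy space $H^2$. We have $\partial_\theta w=\Re(e^\lambda h)$. Letting $r\to1$ gives
\[
	\rho\,\psi=\Re h\quad\mbox{on}\ \partial\bbD,\qquad \rho:=s'e^{-\lambda}.
\]
On the circle,
\[
	\frac{t\,h}{|q|^2}=\frac{z^nt}{q}\cdot\frac{h}{\prod_i(z-x_i)} .
\]
The right-hand side is in $H^2$ and vanishes at the origin, so its integral is zero. The real part of this identity is~\eqref{EQ:Orth}. In a homogeneous disk, $\lambda=0$ and $s'$ is constant.
\end{proof}

\subsection{A quadrature estimate}

We recall Szeg\H{o}'s quadrature~\cite{JNT}. Let $\mu$ be a positive measure on $\partial\bbD$ with infinite support. Let $\pi_n$ be its monic orthogonal polynomial of degree $n$, and put $\pi_n^*(z):=z^n\overline{\pi_n(1/\bar z)}$. Up to a factor, $\pi_n^*$ is the only polynomial of degree at most $n$ that is orthogonal to $z,\dots,z^n$. For each $|\tau|=1$, the equation $z\pi_n=\tau\pi_n^*$ has $n+1$ distinct roots, all on the circle. They are the nodes of a quadrature for $\mu$ that has positive weights and is exact for trigonometric polynomials of degree at most $n$.

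For an arc $I=(\theta_0,\theta_1)$ of length less than $2\pi$, put
\[
	Y_I(\theta):=\sin\frac{\theta-\theta_0}2\,\sin\frac{\theta-\theta_1}2 .
\]
This is a trigonometric polynomial of degree one, and it is negative exactly on $I$.

\begin{lemma}\label{LEM:Quad}
Let $x_1,\dots,x_n\in\bbD$, and let $a>0$ be a weight with $\|\log a\|_{C^{1/2}}\le A$. Suppose that
\begin{equation}\label{EQ:Positive}
	\int_0^{2\pi}Y_I\,|P|^2\,\frac{a\,d\theta}{|q|^2}\ge0\qquad\mbox{for all polynomials $P$ of degree at most $n-1$.}
\end{equation}
Then $\sum_i\omega^0_{x_i}(I)$ is bounded by a constant that depends only on $A$. If $a$ is constant, it is at most one.
\end{lemma}
\begin{proof}
Let $\eta>0$ be a small absolute constant. The Fej\'er means of $1/a$ are positive and converge to $1/a$ in $C^{1/4}$, at a rate that depends only on $A$. By the Fej\'er--Riesz theorem, there is a polynomial $Q$ of degree $M\le M(A)$ such that $\tilde a:=a|Q|^2$ satisfies $\|\tilde a-1\|_{C^{1/4}}\le\eta$. If $a$ is constant, we take $M=0$ and $\tilde a=1$. We first locate the quadrature nodes of $d\mu:=\tilde a|q|^{-2}d\theta$.

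Let $B:=\prod_ib_{x_i}$. Let $\Pi$ be the orthogonal projection of $L^2(d\theta/2\pi)$ onto
\[
	\mathcal L:=\{P/q:\ \deg P\le n\}=H^2\ominus zBH^2 .
\]
Its kernel is $\big(1-zB(z)\overline{\zeta B(\zeta)}\big)/(1-z\bar\zeta)$. On the circle this is at most $2/|z-\zeta|$ in modulus, wherever the points $x_i$ are.

Since $1\in\mathcal L$ and $\tilde a>0$, there is $\kappa\in\mathcal L$ with $\Pi(\tilde a\kappa)=1$. We have $\tilde a\kappa-1=\tilde a\,\Pi\kappa-\Pi(\tilde a\kappa)$, and therefore
\[
	|\tilde a(z)\kappa(z)-1|\le\|\kappa\|_\infty\int_{\partial\bbD}\frac{2|\tilde a(z)-\tilde a(\zeta)|}{|z-\zeta|}\,\frac{|d\zeta|}{2\pi}\le C_1\eta\|\kappa\|_\infty
\]
with an absolute constant $C_1$. For small $\eta$ this implies first that $\|\kappa\|_\infty\le2$, and then that $\Re\kappa>0$ on the circle.

The functions $z^l/q$, $1\le l\le n$, lie in $\mathcal L$ and have mean zero. Thus $q\kappa$ is orthogonal to $z,\dots,z^n$ in $L^2(\mu)$, so it is a multiple of $\pi_n^*$. The sets of quadrature nodes are consequently the level sets on the circle of the unimodular function $zB\bar\kappa/\kappa$. Let $2\pi\Theta$ be the increment of its argument over $I$. Since $|\arg\kappa|<\pi/2$,
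\[
	\Theta\ge\sum_i\omega_{x_i}^0(I)-1 .
\]
If $a$ is constant, then $\kappa=1$ and the term $-1$ can be omitted.

It remains to show that $\Theta\le M+1$. If not, some level set has $M+2$ nodes in $I$. Let $P_0$ be a polynomial of degree $n-1-M$ whose roots are the remaining nodes. The quadrature is exact for $Y_I|P_0|^2$ and gives $\int Y_I|P_0|^2d\mu<0$. This contradicts~\eqref{EQ:Positive} for $P=QP_0$.
\end{proof}

\subsection{Accuracy of all local minimizers}

\begin{theorem}\label{THM:Arbitrary}
Let $\partial\Omega$ and $\gamma$ be smooth. There is a constant $C=C(\Omega,\gamma)$ such that for every $N\ge1$, every probability measure $g$ on $\partial\Omega$, and every local minimizer $\bx\in\Ob^N$ of $\Phi$,
\begin{equation}\label{EQ:Discrepancy}
	\big|f(\bx)(I)-g(I)\big|\le\frac CN\qquad\mbox{for every arc }I\subset\partial\Omega .
\end{equation}
If $\Omega$ is a disk and $\gamma$ is a scalar constant, one can take $C=4$, and $C=2$ when all the sources are interior.
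\end{theorem}
\begin{proof}
Let $F$ be optimal, and let $x_1,\dots,x_n$ be the interior sources.

\emph{Step 1: little flux lies between a point and its image.} We claim that
\begin{equation}\label{EQ:Between}
	\sum_{i=1}^n\omega_{x_i}\big((T(s_1),s_1)\big)\le C_0\qquad\mbox{whenever}\ \ T(s_1)<s_1,
\end{equation}
with $C_0=1$ in a homogeneous disk. We may assume that $n\ge1$. Put $s_0:=T(s_1)$. On $(s_1-1,s_1)$ we have $\psi(s)\le s_0-s$. Since $\psi$ has mean zero, this gives $s_1-s_0\le\frac12$.

Let $I=(\theta_0,\theta_1)$ correspond to $(s_0,s_1)$, and let $\theta_*<\theta_0<\theta_1<\theta_*+2\pi$. For a polynomial $P$ of degree at most $n-1$, the function
\[
	t(\theta):=\sin\frac{\theta-\theta_1}2\,\sin\frac{\theta-\theta_*}2\,|P(e^{i\theta})|^2
\]
is admissible in~\eqref{EQ:Orth}. On $(\theta_*,\theta_*+2\pi)$ it has the sign of $\theta-\theta_1$. Since $T$ is nondecreasing, $(T-s_0)\,t\ge0$ there. As $s-s_0=(T-s_0)-\psi$, we conclude from~\eqref{EQ:Orth} that
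\[
	\int_{\theta_*}^{\theta_*+2\pi}(s(\theta)-s_0)\,t(\theta)\,\frac{\rho\,d\theta}{|q|^2}\ge0 .
\]
This is~\eqref{EQ:Positive} for the weight
\[
	a(\theta):=\rho(\theta)\,\frac{s(\theta)-s_0}{\sin\frac{\theta-\theta_0}2}\,\sin\frac{\theta-\theta_*}2,\qquad \theta_*\le\theta\le\theta_*+2\pi .
\]
Note that~\eqref{EQ:Positive} remains true if $a$ is decreased on $I$ or increased outside $I$.

In general we choose $\theta_*$ by $s(\theta_*)=s_0-\frac14$. Then $a$ is nonnegative, vanishes at the two endpoints, and is bounded in $C^{1/2}$. It also satisfies $a\ge c>0$ on $I$. These bounds are uniform. We replace $a$ by $\max(a,c)$, and~\eqref{EQ:Between} follows from Lemma~\ref{LEM:Quad} and~\eqref{EQ:Poisson}.

In a homogeneous disk we make a better choice. Put $\vartheta:=\theta-\theta_0$, $\ell:=\theta_1-\theta_0\le\pi$ and $\theta_*:=\theta_0-2\beta$. Up to a constant factor,
\[
	a=\vartheta\cos\beta+\vartheta\cot(\vartheta/2)\sin\beta .
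\]
Choose $\beta\in(0,\pi/2)$ with $\cot\beta=2/\ell-\cot(\ell/2)$. Then $\theta_1<\theta_*+2\pi$ and $a(\theta_0)=a(\theta_1)>0$. The function $\vartheta\cot(\vartheta/2)$ is concave on $(-2\pi,2\pi)$. Hence $a\ge a(\theta_0)$ on $I$ and $a\le a(\theta_0)$ outside $I$. We may thus replace $a$ by a constant, and Lemma~\ref{LEM:Quad} gives $C_0=1$.

\emph{Step 2: the cumulative residual.} At a boundary source $p$, the second inequality in~\eqref{EQ:Slide} and the strict decrease of $j(p,\cdot)$ below $G(p-)$ give
\begin{equation}\label{EQ:Atom}
	F(p-)+1>G(p-).
\end{equation}
Suppose that $F(\alpha)<G(\alpha)$. Let $\alpha'>\alpha$ be the first point with $F(\alpha')\ge G(\alpha)$. For $s\in(\alpha,\alpha')$ we have $F(s)<G(\alpha)$, and hence $T(s)\le\alpha$. The interval $(\alpha,\alpha')$ contains no boundary source $p$, since~\eqref{EQ:Atom} would give $F(p)>G(\alpha)$. Applying~\eqref{EQ:Between} with $s_1\uparrow\alpha'$, we get
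\[
	F(\alpha'-)\le F(\alpha)+C_0 .
\]
If $\alpha'$ is not a source, then $F(\alpha'-)\ge G(\alpha)$. If it is a source, then $F(\alpha'-)>G(\alpha)-1$ by~\eqref{EQ:Atom}. Thus $G-F\le C_0+1$ everywhere, and $G-F\le C_0$ if there are no boundary sources.

Reflecting the medium replaces $F(s)$ and $G(s)$ by $-F((-s)-)$ and $-G((-s)-)$, and it preserves optimality. So the same bounds hold for $F-G$. The left-hand side of~\eqref{EQ:Discrepancy} is at most $2\|F-G\|_\infty/N$, and the theorem follows.
\end{proof}

\paragraph{Optimality of the rate.} The atoms of $f(\bx)$ have masses that are multiples of $1/N$. If $g$ has an atom of mass $1/(2N)$, then no configuration satisfies~\eqref{EQ:Discrepancy} with $C<\frac12$. In the worst case over the data, every local minimizer is therefore as accurate as the best configuration, up to a constant factor.

\paragraph{Sources of unknown strength.} Let $g=\int\omega_y\,d\nu(y)$ for an arbitrary probability measure $\nu$ on $\Ob$. The datum determines exactly the numbers $\int w_\varphi\,d\nu$. By~\eqref{EQ:Discrepancy} and integration by parts, every local minimizer recovers them with the error
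\[
	\Big|\frac1N\sum_{i=1}^Nw_\varphi(x_i)-\int w_\varphi\,d\nu\Big|\le\frac CN\int_0^1|\varphi'|\,ds .
\]
If the minimizer is computed from a noisy datum $g_\delta$, then $C/N$ is replaced by $C/N+\sup_I|g_\delta(I)-g(I)|$. The extra term is small for rapidly oscillating noise, even when the amplitude of the noise is not.

\paragraph{Stationary points.} Suppose that the sources of $\bx$ are interior and distinct, and that $\nabla\Phi(\bx)=0$. Then~\eqref{EQ:Circle} and~\eqref{EQ:Variation} give $\nabla w(x_i)=0$, which is all that Lemma~\ref{LEM:Orth} needs. So~\eqref{EQ:Discrepancy} holds at these points as well. For exact data, such an $\bx$ must be a permutation of $\by$. Otherwise $\psi$ has at most $2N$ zeros by Lemma~\ref{LEM:Zeros}(ii). Some nonzero trigonometric polynomial $t$ of degree at most $N$ then satisfies $t\psi\ge0$, contrary to~\eqref{EQ:Orth}.

\section{Comparison with $L^2$ matching}
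\label{SEC:L2}

We now consider $\Phi_{L^2}(\bx):=\frac12\|f(\bx)-g\|^2_{L^2(\partial\Omega)}$ on $\Omega^N$, with $\gamma=1$.

\begin{theorem}\label{THM:L2}
(i) There is a simply connected domain with analytic boundary in which $\Phi_{L^2}$ has a spurious local minimizer for $N=1$ and exact data.

(ii) Let $\Omega$ be a disk. For every even $N$, there are a smooth datum $g$, a local minimizer $\bx$ of $\Phi_{L^2}$ and an arc $I$ with $|f(\bx)(I)-g(I)|\ge1/5$.
\end{theorem}
\begin{proof}
Rescaling $\Omega$ only multiplies $\Phi_{L^2}$ by a constant, so we ignore the normalization of the perimeter. Let $P_x(\zeta):=(1-|x|^2)/|\zeta-x|^2$.

(i) For $0<r<1$, let $\Omega$ be the image of $\bbD$ under $z\mapsto z-rz^3/3$. The derivative $1-rz^2$ has positive real part on $\overline\bbD$, so the map is injective there. In the coordinates of the disk, place the true source at $y=i/2$. Then $\Phi_{L^2}(x)$ is a constant multiple of
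\[
	\int_0^{2\pi}\big(P_x(e^{i\theta})-P_y(e^{i\theta})\big)^2\frac{d\theta}{|1-re^{2i\theta}|}.
\]
As $r\to1$, the weight divided by its total mass tends to $\frac12(\delta_0+\delta_\pi)$. The normalized misfit thus converges locally uniformly to $\frac12\sum_{\zeta=\pm1}(P_x(\zeta)-P_y(\zeta))^2$. This function vanishes exactly on the intersection of two distinct circles, which is $\{i/2,-i/2\}$. For $r$ close to one, $\Phi_{L^2}$ therefore has a local minimizer near $-i/2$. It is not global, by Lemma~\ref{LEM:Zeros}(i).

(ii) Let $\zeta_k:=e^{2\pi ik/N}$ for $1\le k\le N$. Put $m_k:=3/2$ for $k\le N/2$ and $m_k:=1/2$ otherwise, and take
\[
	g:=\frac1N\sum_{k=1}^Nm_k\,\omega^0_{(1-\eps)\zeta_k}.
\]
Write $x_k=(1-\eps v_k)\zeta_k$ with $\Re v_k>0$. We use the identity $\frac1{2\pi}\int_0^{2\pi} P_xP_z\,d\theta=\Re\frac{1+x\bar z}{1-x\bar z}$. It shows that as $\eps\to0$, a fixed multiple of $\eps\,\Phi_{L^2}$ converges locally uniformly to
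\[
	\sum_{k=1}^N\Big(\frac1{\Re v_k}-4m_k\Re\frac1{1+v_k}+m_k^2\Big).
\]
This function has a strict minimum at $v_k=1/(2\sqrt{m_k}-1)$. For small $\eps$, there is hence a local minimizer of $\Phi_{L^2}$ with one source within $O(\eps)$ of each $\zeta_k$. Let $I$ be the arc $\pi/N<\theta<\pi+\pi/N$. Then $f(\bx)(I)\to1/2$, while $g(I)\to3/4$.
\end{proof}

For the data in (i), the only local minimizer of the $W_2$ misfit is the true source. For the data in (ii), every local minimizer of the $W_2$ misfit has an error of at most $4/N$ on every arc.

\section{Concluding remarks}
\label{SEC:Concl}

For source matching in planar diffusive media, the $W_2$ misfit has a favorable global landscape although it is not convex. With exact data it has no spurious local minimizers, for any number of equal sources and any bounded measurable medium. With arbitrary data in a smooth medium, all its local minimizers fit the data to within the flux of a bounded number of sources. The $L^2$ misfit has neither property.

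The proofs use the planar geometry and the equal strengths of the trial sources in an essential way. Together these make $e^{2\pi i(F-H)}$ a rational function in suitable coordinates. We do not treat three-dimensional media, measurements on part of the boundary, or the Robin boundary condition used in~\cite{ERY}. We also do not know whether a version of Theorem~\ref{THM:Arbitrary} holds for rough coefficients.

Finally, the results describe the landscape and give no rate of convergence for a particular algorithm. Saddle points at which sources coincide are not excluded, and the recovery of deep or clustered sources remains ill-conditioned. A quantitative lower bound for the slope of $\Phi$ is the natural next step.

\end{document}
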